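\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{procedure}{Procedure}
\theoremstyle{remark}
\newtheorem{clm}{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Y}{\mathcal Y}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{\bf Short Proofs for Scheduling the Marketing of Products\\ with Negative Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers two products to the consumers of a social network, one consumer at a time. Each buys the product held by fewer of her neighbors, and ties go to a fixed product. Cao, Chen and Wang proved that maximizing the sale of either product is NP-hard, and that schedules with guaranteed sales can be found efficiently, even if no consumer may regret her purchase. We give short, self-contained proofs of all these results. For a connected network with $n\ge2$ consumers, a single linear-time scan builds two schedules under which all consumers but at most one make opposite decisions. This also raises the guarantee for the product that loses ties from $n/3$ to the optimal $\lfloor n/2\rfloor$, when the network is connected and regret is allowed. For networks without isolated nodes, both regret-proof guarantees follow from repeating one linear-time procedure. Both hardness results follow from one count of independent sets.
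\end{abstract}

\section{Introduction}
A product has \emph{negative externalities} if it becomes less attractive to a consumer as more of the people around her own it. Fashion goods are the usual example. The sales of such a product depend on the order in which consumers are approached. So does their satisfaction, because later purchases can spoil an earlier one. This paper shows that the known guarantees for choosing the order have short proofs.

\bigskip\noindent{\bf Motivation and related work}\quad
Chierichetti, Kleinberg and Panconesi \cite{ckp} studied how to order consumers who tend to imitate their neighbors; see also \cite{hms}. The opposite behavior is known as anti-coordination \cite{b}. Its scheduling problem was introduced by Cao, Chen and Wang \cite{ccw}, whose results are our subject. We know of no later simplification of their proofs.

The problem is closely tied to cuts. It is classical that in a locally maximum cut every node has at least half of its neighbors on the other side. A schedule can also be read as a run of the greedy maximum cut algorithm. Banerjee and Ding \cite{bd} showed that, with a suitable rule for ties, some node order leads that algorithm to a maximum cut. Here the objective is instead the number of nodes on a prescribed side.

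\bigskip\noindent{\bf Model formulation}\quad
We use the model of \cite{ccw}. The network is a simple undirected graph $G=(V,E)$ with $n$ nodes (consumers) and $m$ links. Its independence number is $\alpha=\alpha(G)$. We identify the two products $\Y$ and $\N$ with the numbers $+1$ and $-1$.

\medskip\noindent{\em Rebels.}\quad
The \emph{balance} of a consumer is the sum of the decisions made so far by her neighbors. When asked, she chooses $\Y$ if her balance is at most $0$, and $\N$ if it is positive.

\medskip\noindent{\em Scheduling.}\quad
A \emph{partial schedule} $\pi$ is a sequence of distinct nodes, which are asked in that order. We write $b_\pi(v)$ for the balance of $v$ after they have all decided. A \emph{schedule} contains every node, and its \emph{outcome} is the resulting vector of decisions.

\medskip\noindent{\em Equilibrium.}\quad
For $x\in\{+1,-1\}^V$ let $b_x(v)=\sum_{u:\,uv\in E}x(u)$. We call $x$ \emph{stable} if
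\begin{equation}\label{stable}
b_x(v)\le0\ \text{ whenever }x(v)=+1,\qquad b_x(v)>0\ \text{ whenever }x(v)=-1.
\end{equation}
A schedule is \emph{regret-proof} if its outcome is stable. This means that every consumer would repeat her decision if she were asked again at the end.

\bigskip\noindent{\bf Results and contribution}\quad
The main result of \cite{ccw} consists of three statements for each product (Theorems 2.1, 2.2, 2.4, 2.5, 3.4 and 3.6 there). We prove all six in the following form.

\begin{theorem}\label{main}
For connected networks with $n\ge2$ nodes, the following hold.
\begin{enumerate}
\item[(i)] Maximizing the number of $\Y$ decisions is NP-hard, and so is maximizing the number of $\N$ decisions.
\item[(ii)] In $O(m)$ time one can find a schedule with at least $\lceil n/2\rceil$ decisions of $\Y$, and a schedule with at least $\lfloor n/2\rfloor\ge n/3$ decisions of $\N$.
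\item[(iii)] In $O(m^2)$ time one can find a regret-proof schedule with at least $n/2$ decisions of $\Y$, and a regret-proof schedule with at least $\max\{\sqrt{n+1}-1,(n-\alpha)/2\}$ decisions of $\N$.
\end{enumerate}
For any network without isolated nodes, (iii) holds as stated and (ii) holds with the bounds $n/2$ and $n/3$.
\end{theorem}

In \cite{ccw}, part (ii) has the bounds $n/2$ and $n/3$ and takes $O(n^2)$ time, and part (iii) takes $O(mn^2)$ time. The only outside result we use is the NP-hardness of maximum independent set \cite{k}. Several ideas do come from \cite{ccw}, and we now separate them from what is new.

For (i), we keep their pendant construction for $\Y$ and replace their exchange argument by a direct count. The same count settles $\N$ once two more pendant nodes are attached to every node. Their separate gadget reduction from bounded-occurrence MAX-2SAT is then unnecessary.

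For (ii), we keep their idea of growing two schedules with opposite decisions. They add a node or a link at a time and may be left with many tied nodes. To handle $\N$, they need a layered decomposition by minimal dominating sets, a second algorithm and a third schedule. We let each tied node wait for its next neighbor, and add a whole star at a time. When the nodes are visited in reverse search order, a device familiar from Lov\'asz's proof of Brooks' theorem \cite{l}, at most one node is left over. One algorithm then serves both products.

For (iii), we keep their use of cut size as a potential, their two operations of reversing the unscheduled nodes and swapping the sides, and their final count of links. They use a separate algorithm with nested loops for each product, and trace the moves of the last two local searches to obtain the bound for $\N$. We use one loop, and all that we need from it is two regret-proof schedules such that nobody chooses $\N$ in both. The three bounds then follow from (\ref{stable}).

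\section{Maximization}\label{sec:max}
In this section networks are connected and have at least two nodes, except in Remark \ref{rem}.

\subsection{When $\Y$ is more profitable}

\begin{theorem}\label{yhard}
It is NP-hard to find a schedule with the maximum number of $\Y$ decisions.
\end{theorem}
\begin{proof}
Computing $\alpha(H)$ for a graph $H=(U,F)$ is NP-hard \cite{k}. We may assume that $H$ is connected and $|U|\ge2$, since adding a node adjacent to all nodes of a nonempty graph preserves the independence number. Let $d(u)$ be the degree of $u$ in $H$. Form $G$ by attaching a set $P_u$ of $d(u)$ pendant nodes to each $u\in U$. The theorem follows from the next claim with $G'=G$.

\begin{clm}\label{count}
Some schedule for $G$ has $2|F|+\alpha(H)$ decisions of $\Y$. If $G'$ arises from $G$ by attaching zero or more extra pendant nodes to each node, then under every schedule for $G'$ at most $2|F|+\alpha(H)$ nodes of $G$ choose $\Y$.
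\end{clm}

Let $I$ be a maximum independent set of $H$. Schedule the $2|F|$ nodes of the sets $P_u$ first, then $U\setminus I$, and then $I$. The first group chooses $\Y$. Each $u\in U\setminus I$ has a neighbor in $I$ that is still unscheduled, so its balance is at least $d(u)-(d(u)-1)=1$, and it chooses $\N$. Each node of $I$ then has balance $0$ and chooses $\Y$.

Now take any schedule for $G'$. An extra pendant node that precedes its neighbor chooses $\Y$, so it can only raise the balance on which that neighbor decides. Call $u\in U$ \emph{full} if all of $P_u\cup\{u\}$ choose $\Y$. If $u$ is full, then every node of $P_u$ precedes $u$, as it would otherwise have a positive balance. To offset these $d(u)$ decisions of $\Y$, all $d(u)$ neighbors of $u$ in $H$ must have chosen $\N$. Hence the full nodes are independent in $H$. The set $P_u\cup\{u\}$ has $d(u)+1$ decisions of $\Y$ if $u$ is full, and at most $d(u)$ otherwise. Summing over $u$ proves the claim.
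\end{proof}

The next algorithm grows two partial schedules with opposite decisions. A tied node would choose $\Y$ in both, so it is kept in a waiting set $W$ until one of its neighbors is visited. The nodes of a set may be appended to a partial schedule in any order.

\begin{algorithm}\label{mirror}
{\em Input}: A connected network $G$. {\em Output}: Two schedules $\pi,\pi'$.
\end{algorithm}
\hrule
\begin{enumerate}
\item List the nodes as $v_1,\dots,v_n$ in reverse breadth-first search order, so that every node except $v_n$ has a neighbor later in the list. Let $\pi$, $\pi'$ and $W$ be empty.
\item {\bf For} $v=v_1,\dots,v_n$, let $S$ be the set of neighbors of $v$ in $W$, and {\bf do}
\begin{enumerate}
\item[(a)] {\bf If} $S=\emptyset$ and $b_\pi(v)=0$, add $v$ to $W$.
\item[(b)] {\bf Otherwise}, exchange the names $\pi$ and $\pi'$ if $b_\pi(v)>0$. Then append $v$ followed by $S$ to $\pi$, append $S$ followed by $v$ to $\pi'$, and delete $S$ from $W$.
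\end{enumerate}
\item Append $W$ to both $\pi$ and $\pi'$.
\end{enumerate}
\hrule
\medskip

\begin{lemma}\label{opposite}
Algorithm \ref{mirror} runs in $O(m)$ time. Every node makes opposite decisions under $\pi$ and $\pi'$, except that $v_n$ may choose $\Y$ under both.
\end{lemma}
\begin{proof}
We show that Step 2 preserves two properties.
\begin{enumerate}
\item[(P1)] Both $\pi$ and $\pi'$ consist of the visited nodes outside $W$, and each of these nodes makes opposite decisions under them. In particular, $b_{\pi'}=-b_\pi$.
\item[(P2)] The set $W$ is independent, and its nodes have balance $0$ under both $\pi$ and $\pi'$.
\end{enumerate}
This is immediate in case (a). In case (b) we have $b_\pi(v)\le0$ after the possible exchange. Under $\pi$, node $v$ therefore chooses $\Y$. Each node of $S$ then has balance $1$ and chooses $\N$. Under $\pi'$, each node of $S$ has balance $0$ and chooses $\Y$. Node $v$ then has balance $|S|-b_\pi(v)$, which is positive because case (a) does not apply, so it chooses $\N$. This gives (P1). The nodes remaining in $W$ have no neighbor in $S\cup\{v\}$, which gives (P2).

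A node enters $W$ only when it is visited, and leaves as soon as a later neighbor is visited. Hence $W\subseteq\{v_n\}$ at Step 3. If $v_n\in W$, it chooses $\Y$ under both schedules by (P2).

With the decisions stored in two arrays, the visit to $v$ takes time proportional to the degree of $v$. The total time is $O(m)$.
\end{proof}

\begin{theorem}\label{yhalf}
In a connected network, a schedule with at least $\lceil n/2\rceil$ decisions of $\Y$ can be found in $O(m)$ time.
\end{theorem}
\begin{proof}
By Lemma \ref{opposite}, the schedules $\pi$ and $\pi'$ together have at least $n$ decisions of $\Y$.
\end{proof}

\subsection{When $\N$ is more profitable}
Both arguments above carry over to the product that loses ties.

\begin{theorem}\label{nhard}
It is NP-hard to find a schedule with the maximum number of $\N$ decisions.
\end{theorem}
\begin{proof}
Take $G=(V,E)$ from the proof of Theorem \ref{yhard}, and form $G'$ by attaching two extra pendant nodes to every $v\in V$. Such a pendant node chooses $\N$ exactly when $v$ has chosen $\Y$ before it. So the triple formed by $v$ and its two extra nodes has one decision of $\N$ if $v$ chooses $\N$, and at most two if $v$ chooses $\Y$. By Claim~\ref{count}, every schedule for $G'$ has at most $|V|+2|F|+\alpha(H)$ decisions of $\N$. The schedule for $G$ in that claim, followed by the extra nodes, attains this number. Thus the optimum determines $\alpha(H)$.
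\end{proof}

\begin{theorem}\label{nhalf}
In a connected network, a schedule with at least $\lfloor n/2\rfloor$ decisions of $\N$ can be found in $O(m)$ time.
\end{theorem}
\begin{proof}
By Lemma \ref{opposite}, the schedules $\pi$ and $\pi'$ together have at least $n-1$ decisions of $\N$. One of them has at least $\lceil (n-1)/2\rceil=\lfloor n/2\rfloor$.
\end{proof}

In a complete graph the decisions alternate $\Y,\N,\Y,\dots$ under every schedule. Hence Theorems \ref{yhalf} and \ref{nhalf} are tight for every $n$. Since the first consumer always chooses $\Y$, no schedule has more than $n-1$ decisions of $\N$. Algorithm \ref{mirror} therefore gives a $2$-approximation for either product.

\begin{remark}\label{rem}
For a network without isolated nodes, apply Theorems \ref{yhalf} and \ref{nhalf} to each component. As $\lfloor s/2\rfloor\ge s/3$ for every integer $s\ge2$, this gives the bounds $n/2$ and $n/3$. They are tight for disjoint links and for disjoint triangles, respectively. The example offered for $n/3$ in \cite{ccw} has its triangles joined by a path. That path has to be omitted: with $t\ge2$ triangles joined into a connected network, Theorem \ref{nhalf} gives at least $\lfloor 3t/2\rfloor>t$ decisions of $\N$.
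\end{remark}

\section{Regret-proof schedules}\label{sec:regret}
In this section $G$ is any network without isolated nodes, so that $n\le2m$.

\subsection{Stable cuts}
We view $x\in\{+1,-1\}^V$ as a cut. Its size $c(x)$ is the number of links whose ends have different signs. Reversing the signs on a set $R$ affects only the links leaving $R$, and so changes the size by
\begin{equation}\label{gain}
\sum_{v\in R}x(v)\sum_{u\notin R:\ uv\in E}x(u).
\end{equation}
For $R=\{v\}$ this is $x(v)b_x(v)$. The following procedure either finds a regret-proof schedule or enlarges the cut.

\begin{procedure}\label{pass}
{\em Input}: A cut $x$. {\em Output}: A cut $y$ and, on success, a schedule $\pi$.
\end{procedure}
\hrule
\begin{enumerate}
\item Set $y\leftarrow x$. Visit each node $v$ once, and set $y(v)\leftarrow+1$ if currently $b_y(v)\le0$.
\item {\bf If} some $v$ has $y(v)=+1$ and $b_y(v)>0$, reverse the sign of one such node and return $y$ ({\em failure}).
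\item Let $\pi$ be empty. {\bf While} some unscheduled $v$ would choose $y(v)$ if asked next, append $v$ to $\pi$.
\item Let $R$ be the set of unscheduled nodes. {\bf If} $R=\emptyset$, return $y$ and $\pi$ ({\em success}). {\bf Otherwise}, reverse the signs on $R$ and return $y$ ({\em failure}).
\end{enumerate}
\hrule
\medskip

\begin{lemma}\label{onepass}
Procedure \ref{pass} runs in $O(m)$ time. On failure, $c(y)>c(x)$. On success, $c(y)\ge c(x)$, the schedule $\pi$ is regret-proof with outcome $y$, and $y(v)\ge x(v)$ for all $v$.
\end{lemma}
\begin{proof}
Step 1 only raises signs, and by (\ref{gain}) it never reduces the cut size. Balances can only rise during this step, so every node that keeps the sign $-1$ ends with a positive balance. A reversal at Step 2 enlarges the cut by $b_y(v)>0$. If Step 3 is reached, then $y$ is stable, and every scheduled node $v$ chooses $y(v)$. This proves the assertions about success.

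Suppose that $R\ne\emptyset$ at Step 4, and consider $y$ before the reversal. Every $v\in R$ would choose $-y(v)$. That is, $b_\pi(v)>0$ if $y(v)=+1$, and $b_\pi(v)\le0$ if $y(v)=-1$. Some node of $R$ has sign $+1$, since otherwise every $v\in R$ would have $y(v)=-1$ and $b_y(v)\le b_\pi(v)\le0$, contrary to stability. By (\ref{gain}), the reversal enlarges the cut by $\sum_{v\in R}y(v)b_\pi(v)>0$.

For Step 3, maintain the balances $b_\pi$ and a doubly linked list of the nodes that may be appended. Appending a node requires updates only at that node and its neighbors, so the step takes $O(m)$ time. Each other step scans the network once.
\end{proof}

\begin{algorithm}\label{loop}
{\em Input}: A network $G$ without isolated nodes. {\em Output}: Two schedules.
\end{algorithm}
\hrule
\begin{enumerate}
\item Let $x$ be any cut.
\item {\bf Repeat} $x\leftarrow$ the cut returned by Procedure \ref{pass} on input $-x$, {\bf until} two consecutive calls succeed.
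\item Output the schedules of these two calls.
\end{enumerate}
\hrule
\medskip

\begin{lemma}\label{pair}
In $O(m^2)$ time, Algorithm \ref{loop} finds two regret-proof schedules such that no node chooses $\N$ under both.
\end{lemma}
\begin{proof}
We have $c(-x)=c(x)$ and $0\le c(x)\le m$. By Lemma \ref{onepass}, at most $m$ calls fail, so the algorithm stops within $2m+2$ calls. If $x$ and $y$ are the last two outcomes, in this order, then $y(v)\ge-x(v)$ for all $v$. Thus $x(v)=-1$ implies $y(v)=+1$.
\end{proof}

From now on, $K$ and $L$ denote the disjoint sets of nodes that choose $\N$ under these two schedules.

\subsection{$\Y$-preferred schedules}
\begin{theorem}\label{yregret}
In a network without isolated nodes, a regret-proof schedule with at least $n/2$ decisions of $\Y$ can be found in $O(m^2)$ time.
\end{theorem}
\begin{proof}
One of the disjoint sets $K$ and $L$ has at most $n/2$ nodes. Take the corresponding schedule.
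\end{proof}

\subsection{$\N$-preferred schedules}
\begin{theorem}\label{nregret}
In a network without isolated nodes, a regret-proof schedule with at least $\max\{\sqrt{n+1}-1,(n-\alpha)/2\}$ decisions of $\N$ can be found in $O(m^2)$ time.
\end{theorem}
\begin{proof}
One of the two schedules has $k=\max\{|K|,|L|\}$ decisions of $\N$. Put $T=V\setminus(K\cup L)$, so that $n\le2k+|T|$. Let $d_A(v)$ be the number of neighbors of $v$ in a set $A$. Applying (\ref{stable}) to the nodes that choose $\Y$ in each outcome gives
\begin{equation}\label{two}
d_L(v)+d_T(v)\le d_K(v)\ \text{ for }v\notin K,\qquad
d_K(v)+d_T(v)\le d_L(v)\ \text{ for }v\notin L.
\end{equation}
A node $v\in T$ satisfies both inequalities, so $d_T(v)=0$ and $d_K(v)=d_L(v)$. Hence $T$ is independent, and $n\le2k+\alpha$.

Since no node is isolated, we also have $d_L(v)\ge1$ for every $v\in T$. Using the first inequality of (\ref{two}) for the nodes of $L$, we obtain
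\[
|T|\le\sum_{v\in T}d_L(v)=\sum_{v\in L}d_T(v)\le\sum_{v\in L}d_K(v)\le|K|\,|L|\le k^2 .
\]
Therefore $n+1\le(k+1)^2$.
\end{proof}

Together with Section \ref{sec:max}, this completes the proof of Theorem \ref{main}.

\section{Conclusion}
Each guarantee of Cao, Chen and Wang comes from taking the better of two schedules. In a connected network, two schedules can be made to disagree at all nodes but at most one, which gives the exact worst-case sale of either product. In a network without isolated nodes, two regret-proof schedules can be made to share no decision of $\N$, and this alone implies their regret-proof bounds. We have not improved those bounds. In particular, we do not answer the question in \cite{ccw} of whether regret-proof schedules can always achieve a constant fraction of the optimal sale of $\N$.

\end{document}
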